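# The Smallest Exponent of Correct Decoding Probability and the Largest Error of the Cutoff Rate in Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiszár and Körner's exponent describes the correct decoding probability in lossy source coding at rates below the rate distortion function. Its supporting line of slope $-\lambda$ defines a cutoff rate, which Jitsumatsu and Oohama used to approximate the rate distortion function. In this paper, we determine the worst case of both quantities over all discrete memoryless sources and distortion measures. We assume that every source letter has a reproduction of zero distortion, and that one of the two finite alphabets has at most $N$ letters. The smallest exponent at a given distance below the rate distortion function and the largest error of the cutoff rate are given exactly by optimizations over two real variables. As $\lambda\to0$, the largest error is asymptotic to $\lambda V_N/2$, where $V_N=\max_{0<p<1}p(1-p)\log^2\frac{N-1}{p}$ is the supremum of the rate dispersion. For $0<\lambda<1$, lossless coding is not the worst case. We also find the largest possible difference between the rate distortion functions of two given sources.

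## I. Introduction

For a discrete memoryless source (DMS) with distribution $P$, the rate distortion function $R(\Delta|P)$ separates two kinds of exponential behavior. Above it, the probability of excess distortion vanishes with the exponent found by Marton [1]. Below it, the probability of correct decoding vanishes with the exponent $G(R,\Delta|P)$ found by Csiszár and Körner [2].

Jitsumatsu and Oohama gave an iterative algorithm for computing $G$ [3], and later a family of such algorithms [4]. They also proposed to approximate $R(\Delta|P)$ by the cutoff rate $R_{\rm cut}^{(\lambda)}(\Delta|P)$, and proved for small $\lambda$ that
$$0\le R(\Delta|P)-R_{\rm cut}^{(\lambda)}(\Delta|P)\le c_1\sqrt\lambda\,(\log\lambda^{-1}+c_2).\tag{1}$$
The constant $c_1$ depends only on the smaller alphabet size. The constant $c_2$ depends on both alphabet sizes, on the largest distortion, and on the slope of $R(\Delta|P)$. This raises the question of the present paper. If only the smaller alphabet size is known, how inaccurate can the cutoff rate be, and how small can the exponent be?

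For a fixed source and distortion measure, the behavior near $R(\Delta|P)$ is governed by the rate dispersion [5]–[7]. Palaiyanur, Chang and Sahai [8] proved a continuity bound that is uniform in the source, but its constant grows with the ratio of the largest to the smallest nonzero distortion. Uniformity over distortion measures also appears in the universal coding results of Mahmood and Wagner [9].

Exact answers are known for the entropy, which corresponds to Hamming distortion with $\Delta=0$. Zhang [10] and Audenaert [11] found its sharp modulus of continuity. Reeb and Wolf [12], whose work is the closest to ours, found the smallest divergence compatible with a given entropy difference, and the largest variance of $\log P(X)$. To our knowledge, the corresponding problems over all distortion measures have not been studied.

In this paper, we solve them for finite alphabets under the assumption of [3] that every source letter has a reproduction of zero distortion. Theorem 2 gives a closed formula for the largest difference between the rate distortion functions of two sources. Theorem 3, the main result, gives the largest error of the cutoff rate and the smallest exponent when one alphabet has at most $N$ letters. The answer is the same whichever alphabet is restricted. Theorem 4 replaces the right side of (1) by $\lambda V_N$, where $V_N$ depends only on $N$. Theorems 5 and 6 show that a bound on the alphabet size forces the exponent to be curved, and that without such a bound the properties listed in [3] describe the curves $R\mapsto G(R,\Delta|P)$ up to uniform approximation.

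A worst-case bound may be loose for a particular source. Its use is that the parameter $\lambda$ can be chosen, and a strong converse bound stated, without any knowledge of the distortion measure.

## II. The Exponent Function and the Cutoff Rate

Let $\mathcal X$ and $\mathcal Y$ be finite source and reproduction alphabets. All distortion measures $d:\mathcal X\times\mathcal Y\to[0,\infty)$ in this paper satisfy
$$\min_y d(x,y)=0\quad\text{for every }x\in\mathcal X.\tag{2}$$
For $N\ge2$, let $\mathcal C_N$ be the class of triples $(P,d,\Delta)$ with $\Delta\ge0$ and $\min\{|\mathcal X|,|\mathcal Y|\}\le N$. We put $n=N-1$. Logarithms are natural, $h$ is the binary entropy, $D_2$ is the binary divergence, and $|z|^+=\max\{z,0\}$.

For $R\ge0$ and $0<\lambda\le1$, define
$$G(R,\Delta|P)=\min_Q\{|R(\Delta|Q)-R|^++D(Q\|P)\},\tag{3}$$
$$R_{\rm cut}^{(\lambda)}(\Delta|P)=\min_Q\{R(\Delta|Q)+\lambda^{-1}D(Q\|P)\}.\tag{4}$$
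As a function of $R$, the exponent $G$ is convex, nonincreasing and 1-Lipschitz, and it vanishes for $R\ge R(\Delta|P)$. Its supporting line of slope $-\lambda$ is $\lambda(R_{\rm cut}^{(\lambda)}(\Delta|P)-R)$. These facts are proved in [3].

Let $P_{\rm c}^{(k)}$ be the largest probability that the average distortion is at most $\Delta$, among codes of length $k$ with at most $e^{kR}$ codewords.

**Theorem 1 (Csiszár and Körner [2]).** For $0\le R\le R(\Delta|P)$, we have $-\frac1k\log P_{\rm c}^{(k)}\to G(R,\Delta|P)$.

Concatenating codes gives $P_{\rm c}^{(k+l)}\ge P_{\rm c}^{(k)}P_{\rm c}^{(l)}$. Hence $P_{\rm c}^{(k)}\le e^{-kG(R,\Delta|P)}$ for every $k$.

For $s\ge0$, define
$$F_s(P)=\min_{r}\ {\rm E}_P\Big[-\log\sum_y r(y)e^{-sd(X,y)}\Big],$$
where $r$ ranges over distributions on $\mathcal Y$. Fix a minimizer $r_P$, and put
$$u_P(x)=\sum_y r_P(y)e^{-sd(x,y)},\qquad \nu_P(x)=P(x)/u_P(x).$$
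We use the classical parametric form of the rate distortion function [13, Sec. 9.4], [14, Sec. 2.5].

**Lemma 1.** We have $R(\Delta|P)=\sup_{s\ge0}\{F_s(P)-s\Delta\}$. Moreover, $F_s(P)$ is the maximum of ${\rm E}_P[\log(\nu(X)/P(X))]$ over all $\nu\ge0$ satisfying
$$\sum_x\nu(x)e^{-sd(x,y)}\le1\quad\text{for every }y,\tag{5}$$
and $\nu_P$ attains this maximum.

From (2) and (5), any two distributions $P$ and $Q$ satisfy
$$\nu_P\le1,\qquad u_Q\le1,\qquad \sum_x\nu_P(x)u_Q(x)\le1.\tag{6}$$
This pairing is the antiblocking relation used in the entropy splitting theorem of Csiszár, Körner, Lovász, Marton and Simonyi [15].

## III. Difference of the Rate Distortion Functions of Two Sources

For distributions $P$ and $Q$ on $\mathcal X$, put $m(x)=\min\{P(x),Q(x)\}$ and $|m|=\sum_xm(x)$. Define
$$\Gamma(P,Q)=H(P)-\sum_x m(x)\log\frac{|m|}{m(x)}.$$

**Theorem 2.** For any $P$ and $Q$,
$$\sup_{\mathcal Y,d,\Delta}\{R(\Delta|P)-R(\Delta|Q)\}=\Gamma(P,Q).$$
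The supremum can be approached with $|\mathcal Y|\le|\mathcal X|$ and $R(\Delta|Q)=0$.

*Proof:* For every $s\ge0$,
$$\begin{aligned}
F_s(P)-F_s(Q)&=H(P)+\sum_xP(x)\log\nu_P(x)+\sum_xQ(x)\log u_Q(x)\\
&\overset{\rm(a)}\le H(P)+\sum_xm(x)\log\{\nu_P(x)u_Q(x)\}\overset{\rm(b)}\le\Gamma(P,Q).
\end{aligned}$$
Step (a) uses the first two inequalities in (6). Step (b) uses the third and the log-sum inequality. The upper bound now follows from Lemma 1.

For the lower bound, let $S=\{x:P(x)>Q(x)\}$ and $\mathcal Y=S\cup\{*\}$. With $0/0=0$, define
$$(v(x),\nu(x))=\begin{cases}(Q(x)/|m|,\ 1),&x\in S,\\ (1,\ P(x)/|m|),&x\notin S.\end{cases}$$
Then $v\le1$, $\nu\le1$ and $\sum_x\nu(x)v(x)\le1$. For $L>0$, put
$$d(x,*)=\min\{L,-\log v(x)\},\qquad d(x,y)=L\cdot\mathbf 1\{x\ne y\}\quad(y\in S),$$
and $\Delta={\rm E}_Q[-\log v(X)]$. Condition (2) holds, and the constant reproduction $*$ gives $R(\Delta|Q)=0$.

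The vector $\nu/(1+|\mathcal X|e^{-L})$ satisfies (5) with $s=1$. Therefore
$$R(\Delta|P)\ge H(P)+{\rm E}_P[\log\nu(X)]-\Delta-|\mathcal X|e^{-L}=\Gamma(P,Q)-|\mathcal X|e^{-L}.$$
Letting $L\to\infty$ proves the claim. ∎

Let $\epsilon=\frac12\|P-Q\|_1$. Then $P$ is a mixture of $m/|m|$, with weight $1-\epsilon$, and a distribution on $S$. Since $|S|\le|\mathcal X|-1$, Theorem 2 gives, for $|\mathcal X|\ge2$,
$$|R(\Delta|P)-R(\Delta|Q)|\le h(\epsilon)+\epsilon\log(|\mathcal X|-1).$$
Thus the sharp bound of [10], [11] holds for every distortion measure satisfying (2).

**Corollary 1.** For any $P$ and $0<\lambda\le1$,
$$\sup_{\mathcal Y,d,\Delta}\{R(\Delta|P)-R_{\rm cut}^{(\lambda)}(\Delta|P)\}=\max_Q\{\Gamma(P,Q)-\lambda^{-1}D(Q\|P)\}.$$
If $\lambda<1$ and $P$ is not a point mass, this value is strictly larger than the error of the cutoff rate in lossless coding.

*Proof:* The equality follows from (4) and Theorem 2. In lossless coding, (4) is minimized by $Q\propto P^{1/(1-\lambda)}$, which is not a point mass. The log-sum inequality gives
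$$\Gamma(P,Q)\ge H(P)-H(Q)+\sum_x(Q(x)-m(x))\log\frac1{Q(x)}.$$
If $Q\ne P$, the last sum is positive, which proves strictness.

If $Q=P$, the lossless error is zero. For any $Q'$, the log-sum inequality also gives $\Gamma(P,Q')\ge\sum_x|P(x)-Q'(x)|^+\log(1/P(x))$. For $Q'$ near $P$ with the same support, this is of first order in $Q'-P$, whereas $D(Q'\|P)$ is of second order. Hence the maximum is positive. ∎

## IV. The Worst Case for a Given Alphabet Size

Let $\eta(z)=-z\log z$. For $p,q\in[0,1]$, define
$$\Gamma_N(p,q)=\eta(p)-\eta(q)+(p-q)\log n+\eta(1-p+q).$$
This function is nonincreasing in $q$ and vanishes at $q=p$. Let $P_p=(1-p,p/n,\dots,p/n)$. For $q\le p$, direct substitution gives
$$\Gamma(P_p,P_q)=\Gamma_N(p,q),\qquad D(P_q\|P_p)=D_2(q\|p).\tag{7}$$
For $\lambda>0$ and $0<\delta<\log N$, define
$$g_N(\lambda)=\max_{p,q}\{\Gamma_N(p,q)-\lambda^{-1}D_2(q\|p)\},\tag{8}$$
$$M_N(\delta)=\min\{D_2(q\|p):\Gamma_N(p,q)\ge\delta\}.\tag{9}$$
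We will show that these two functions describe the worst case. Values $\lambda>1$ are needed for large $\delta$.

Fix $\lambda>0$ and put $\beta=\min\{\lambda,1\}$. For $\gamma>0$ and a finite nonzero measure $\sigma$ on $[0,1]$, define
$$\psi_\gamma(u)=e^{\gamma(u^\beta-1)},\qquad \Lambda(\sigma,\gamma)=\log\int\psi_\gamma\,d\sigma+\gamma-\lambda^{-1}\log(e\lambda\gamma).$$
The inequality $\log z\le z-1$ gives
$$\lambda^{-1}\log z\le\gamma z-\lambda^{-1}\log(e\lambda\gamma),\tag{10}$$
with equality if and only if $\lambda\gamma z=1$.

**Lemma 2.**

a) There is $\gamma^*>0$ such that $\Lambda(\sigma,\gamma^*)\le g_N(\lambda)$ whenever $\sigma([0,1))\le n$ and $\int u\,d\sigma=1$.

b) There are maximizers $(p_\lambda,q_\lambda)$ of (8), with $q_\lambda\le p_\lambda$, such that $\delta_\lambda:=\Gamma_N(p_\lambda,q_\lambda)$ and $g_N(\lambda)$ are continuous in $\lambda>0$. Moreover, $\delta_\lambda\to0$ as $\lambda\to0$, and $\delta_\lambda\to\log N$ as $\lambda\to\infty$.

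The proof is in Appendix A.

Write $\langle u\rangle$ for the unit mass at $u$. We call $\sigma$ *admissible* if $\int u\,d\sigma=1$ and
$$\sigma=\alpha\langle1\rangle+\sum_{i=1}^N\sigma_i,$$
where $\alpha\ge0$ and, for some probability vector $(r_1,\dots,r_N)$, each $\sigma_i$ is a measure on $[r_i,1]$ of mass at most one. Such a measure can have mass up to $N$ on $[0,1)$, so Lemma 2 a) does not apply to it directly. The next lemma says that the extra unit of mass gives no gain.

**Lemma 3.** Every admissible $\sigma$ satisfies $\inf_{\gamma>0}\Lambda(\sigma,\gamma)\le g_N(\lambda)$.

The proof is in Appendix B.

**Proposition 1.** For $(P,d,\Delta)\in\mathcal C_N$, $\lambda>0$, $s\ge0$ and any $Q$,
$$F_s(P)-\lambda^{-1}\{\beta F_s(Q)+D(Q\|P)\}\le g_N(\lambda),\tag{11}$$
$$R(\Delta|P)-\lambda^{-1}\{\beta R(\Delta|Q)+D(Q\|P)\}\le g_N(\lambda).\tag{12}$$

*Proof:* Put
$$\sigma=\alpha\langle1\rangle+\sum_x\nu_P(x)\langle u_Q(x)\rangle,\qquad \alpha=1-\sum_x\nu_P(x)u_Q(x)\ge0.$$
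We first check that $\sigma$ is admissible.

If $|\mathcal Y|\le N$, choose $y(x)$ with $d(x,y(x))=0$, and group the letters according to $y(x)$. By (5), each group has $\nu_P$-mass at most one. Also $u_Q(x)\ge r_Q(y(x))$, so we may take $r=r_Q$.

If $|\mathcal X|\le N$, let each letter form its own group. We have $\nu_P(x)\le1$, and $\nu_Q(x)\le1$ gives $u_Q(x)\ge Q(x)$. So we may take $r=Q$. In both cases, unused indices receive $r_i=0$ and $\sigma_i=0$.

For every $\gamma>0$, the left side of (11) is
$$\begin{aligned}
&\overset{\rm(a)}\le {\rm E}_P\Big[\log\frac{\nu_P(X)}{P(X)}\Big]+\lambda^{-1}\log {\rm E}_P[u_Q(X)^\beta]\\
&\overset{\rm(b)}\le {\rm E}_P\Big[\log\frac{\nu_P(X)e^{\gamma u_Q(X)^\beta}}{P(X)}\Big]-\lambda^{-1}\log(e\lambda\gamma)\overset{\rm(c)}\le\Lambda(\sigma,\gamma).
\end{aligned}$$
Steps (a) and (c) are Jensen's inequality, and Step (b) is (10). Lemma 3 now gives (11). Since $\beta\le\lambda$, Lemma 1 turns (11) into (12). ∎

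**Theorem 3.** Let $N\ge2$.

a) For $0<\lambda\le1$,
$$\sup_{(P,d,\Delta)\in\mathcal C_N}\{R(\Delta|P)-R_{\rm cut}^{(\lambda)}(\Delta|P)\}=g_N(\lambda).$$

b) For $0<\delta<\log N$,
$$\inf_{(P,d,\Delta)\in\mathcal C_N:\ R(\Delta|P)\ge\delta}G\big(R(\Delta|P)-\delta,\Delta\,\big|\,P\big)=M_N(\delta).$$

Both values can be approached with $|\mathcal X|=N$ and $|\mathcal Y|\le N$.

*Proof:* In Part a), the upper bound is (12) with $\beta=\lambda$. The lower bound follows from (7) and Theorem 2, applied to $P_{p_\lambda}$ and $P_{q_\lambda}$.

For Part b), let $\lambda_0$ be the largest $\lambda$ with $\delta_\lambda=\delta$. It exists by Lemma 2 b), and $\delta_\lambda>\delta$ for $\lambda>\lambda_0$. By (8), every pair with $\Gamma_N(p,q)\ge\delta$ satisfies $D_2(q\|p)\ge\lambda_0(\delta-g_N(\lambda_0))$. Equality holds at $(p_{\lambda_0},q_{\lambda_0})$. Hence
$$M_N(\delta)=\lambda_0(\delta-g_N(\lambda_0)).$$
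Put $R=R(\Delta|P)-\delta\ge0$ and $\beta=\min\{\lambda_0,1\}$. For any $Q$,
$$\begin{aligned}
|R(\Delta|Q)-R|^++D(Q\|P)&\ge\beta R(\Delta|Q)+D(Q\|P)-\beta R\\
&\overset{\rm(a)}\ge\lambda_0\{R(\Delta|P)-g_N(\lambda_0)\}-\beta R\overset{\rm(b)}\ge M_N(\delta).
\end{aligned}$$
Step (a) is (12), and Step (b) uses $\beta R\le\lambda_0R$.

Conversely, let $\lambda>\lambda_0$. Theorem 2 provides $d$ and $\Delta$ with $R(\Delta|P_{p_\lambda})>\delta$ and $R(\Delta|P_{q_\lambda})=0$. Taking $Q=P_{q_\lambda}$ in (3) shows that the infimum is at most
$$D_2(q_\lambda\|p_\lambda)=\lambda(\delta_\lambda-g_N(\lambda)).$$
This tends to $M_N(\delta)$ as $\lambda\downarrow\lambda_0$. ∎

In the extremal examples, one source letter can be replaced by the symbol $*$ at no cost. Each of the other $N-1$ letters is either reproduced exactly or replaced by $*$ at a common cost. All other substitutions become prohibitively expensive.

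By Theorems 1 and 3, every code of length $k$ and rate at most $R(\Delta|P)-\delta$ decodes correctly with probability at most $e^{-kM_N(\delta)}$. No larger exponent is valid throughout $\mathcal C_N$.

## V. Accuracy of the Cutoff Rate and the Largest Dispersion

Define
$$V_N=\max_{0<p<1}p(1-p)\log^2\frac{N-1}{p}.$$
Taking $p=1/2$ for the lower bound, and using $\sqrt p\log(1/p)\le2/e$ for the upper bound, we obtain
$$\tfrac14\log^2(2n)\le V_N\le\big(\tfrac12\log n+\tfrac2e\big)^2.$$

**Theorem 4.**

a) For $0<\delta<\log N$, we have $M_N(\delta)\ge\delta-V_N(1-e^{-\delta/V_N})$.

b) For $0<\lambda\le1$,
$$g_N(\lambda)\le V_N\sum_{j\ge1}\frac{\lambda^j}{j(j+1)}\le\lambda V_N.$$
Moreover, $g_N(\lambda)/\lambda\to V_N/2$ as $\lambda\to0$.

c) The supremum of ${\rm Var}_P[\log u_P(X)]$ over $\mathcal C_N$ and $s\ge0$ is $V_N$. It can be approached at points of the rate distortion curve with positive rate and positive distortion.

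The proof is in Appendix C.

When $-s$ is the slope of $R(\Delta|P)$, the variance in Part c) is the rate dispersion [6]. Part a) has the same form as a bound in [12, Theorem 2], where the constant is the largest lossless dispersion,
$$\max_{0<p<1/2}p(1-p)\log^2\frac{(N-1)(1-p)}{p}.$$
That constant is strictly smaller than $V_N$ for every $N$. For $N=2$, it is about $0.439$, while $V_2\approx0.477$.

Part b) shows that $\lambda=\min\{1,\epsilon/V_N\}$ guarantees accuracy $\epsilon$, whereas (1) requires $\lambda$ of order $\epsilon^2/\log^2(1/\epsilon)$. As $\epsilon\to0$, no choice valid throughout $\mathcal C_N$ can exceed $(2+o(1))\epsilon/V_N$.

## VI. Shape of the Exponent Function

The constant $V_N$ also controls the whole curve. For $0\le\lambda<1$, let $Q_\lambda$ minimize $\lambda R(\Delta|Q)+D(Q\|P)$, and put $R_\lambda=R(\Delta|Q_\lambda)$.

**Theorem 5.** Let $(P,d,\Delta)\in\mathcal C_N$. The minimizer $Q_\lambda$ is unique. For $0<\lambda<1$, the supporting line of slope $-\lambda$ touches $G(\cdot,\Delta|P)$ only at $R_\lambda$. For $0\le\lambda\le\lambda'<1$,
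$$0\le R_\lambda-R_{\lambda'}\le V_N\log\frac{1-\lambda}{1-\lambda'}.\tag{13}$$
No constant smaller than $V_N$ is valid throughout $\mathcal C_N$.

The proof is in Appendix D. In particular, $V_NG''\ge1+G'$ wherever $0<R<R(\Delta|P)$ and $G$ is twice differentiable in $R$. When the alphabets are unrestricted, no such curvature remains.

**Theorem 6.** Let $\tilde G:[0,\infty)\to[0,\infty)$ be convex, nonincreasing, 1-Lipschitz, and zero for all large $R$. For every $\epsilon>0$, there are finite alphabets and a triple $(P,d,\Delta)$ satisfying (2) such that
$$|G(R,\Delta|P)-\tilde G(R)|\le\epsilon\quad\text{for all }R\ge0.$$

The proof is in Appendix E.

## VII. Conclusion

Under assumption (2), we have determined the smallest correct decoding exponent and the largest error of the cutoff rate when one alphabet has at most $N$ letters. The same analysis gave the largest rate dispersion and a sharp bound on the curvature of the exponent. For $0<\lambda<1$, the error of the cutoff rate can be strictly larger than in any lossless problem with $N$ letters. We have not treated the corresponding extremal problem for Marton's exponent, nor described all curves that occur for a fixed $N$.

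## Appendix

### A. Proof of Lemma 2

Write $\psi=\psi_\gamma$, $\chi(u)=\psi(u)-u$ and $\theta(u)=\beta\gamma u^\beta$. Differentiation gives
$$u\psi'=\theta\psi,\qquad u^2\psi''=\theta(\theta-1+\beta)\psi,\qquad u^2(\psi/u)'=(\theta-1)\psi.\tag{14}$$
Thus $\chi$ is strictly concave where $\theta<1-\beta$, and strictly convex where $\theta>1-\beta$. Since $\chi(0)>0=\chi(1)$, it has a unique maximizer $t^*$ on $[0,1]$, and it is concave and increasing on $[0,t^*]$. We have $t^*=0$ if $\beta=1$, and $t^*>0$ if $\beta<1$.

The point $t_\gamma=\min\{t^*,1/n\}$ is the unique maximizer of $\chi$ on $[0,1/n]$, so it is continuous in $\gamma$. Put
$$K_\gamma=1+n\chi(t_\gamma),\qquad B(\gamma)=\log K_\gamma+\gamma-\lambda^{-1}\log(e\lambda\gamma).$$
The function $\chi(\min\{u,t^*\})$ is a positive, concave, nondecreasing majorant of $\chi$. Suppose that $\sigma([0,1))\le n$ and $\int u\,d\sigma=1$. Add mass at $0$ until the mass on $[0,1)$ is $n$, and apply Jensen's inequality to the majorant. This gives
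$$\int\psi\,d\sigma=1+\int_{[0,1)}\chi\,d\sigma\le K_\gamma.$$
Part a) therefore follows once we find $\gamma^*$ with $B(\gamma^*)=g_N(\lambda)$.

For $(p,t)\in[0,1]\times[0,1/n]$, define
$$a(p,t)=p\log\frac np+(1-p)\log\frac{1-nt}{1-p},\qquad z(p,t)=1-p+pt^\beta,$$
and $\Theta=a+\lambda^{-1}\log z$. Note that $a\le H(P_p)\le\log N$. The log-sum inequality gives
$$a+\gamma(z-1)\le\log\{1-nt+n\psi(t)\}\le\log K_\gamma.\tag{15}$$
Equality holds throughout exactly when $t=t_\gamma$ and $p=n\psi(t_\gamma)/K_\gamma$. Let $z_\gamma$ be the value of $z$ at this point. It is continuous in $\gamma$, and equality in (15) gives $\gamma-\log N\le\gamma z_\gamma\le\gamma$. Hence $\lambda\gamma^*z_{\gamma^*}=1$ for some $\gamma^*$.

By (10) and (15), we have $\Theta\le B(\gamma^*)$, with equality at exactly one point $(p_\lambda,t_\lambda)$. For $\lambda\ge1$, we have $t_\lambda=0$.

Elementary maximization gives
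$$\max_t\{a(p,t)+q\log t\}=\Gamma_N(p,q),$$
$$\max_q\{q\log t-\lambda^{-1}D_2(q\|p)\}=\lambda^{-1}\log(1-p+pt^\lambda).$$
Thus $g_N(\lambda)$ is the maximum of $a+\lambda^{-1}\log(1-p+pt^\lambda)$. This function is at most $\Theta$, and it equals $\Theta$ at $(p_\lambda,t_\lambda)$. Hence $g_N(\lambda)=B(\gamma^*)$, and (8) is attained at $p_\lambda$ and
$$q_\lambda=p_\lambda t_\lambda^\beta/z(p_\lambda,t_\lambda)\le p_\lambda.$$

For Part b), note that $\Theta$ is upper semicontinuous in $(\lambda,p,t)$, and continuous in $\lambda$ for fixed $(p,t)$. Compactness and uniqueness show that its maximizer and its maximum are continuous in $\lambda$. Since $z(p_\lambda,t_\lambda)>0$, so are $q_\lambda$ and $\delta_\lambda$.

Since $g_N\ge0$ and $\Gamma_N\le\log N$, we have $D_2(q_\lambda\|p_\lambda)\le\lambda\log N$. As $\lambda\to0$, Pinsker's inequality gives $p_\lambda-q_\lambda\to0$, and hence $\delta_\lambda\to0$. Finally, the choice $(p,q)=(n/N,0)$ gives $\delta_\lambda\ge g_N(\lambda)\ge(1-\lambda^{-1})\log N$. ∎

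### B. Proof of Lemma 3

We keep the notation of Appendix A. If $\beta=1$, convexity gives $\chi(u)\le\chi(0)(1-u)$. Therefore
$$\int\psi\,d\sigma\le1+\chi(0)\sum_i(1-r_i)=K_\gamma,$$
and the claim follows by taking $\gamma=\gamma^*$.

Now let $\beta=\lambda<1$. The admissible measures form a weakly compact set, on which $\inf_\gamma\Lambda(\sigma,\gamma)$ is upper semicontinuous. Let $\sigma$ be a maximizer. By Lemma 2 a), it suffices to prove that $\sigma([0,1))\le n$. Suppose otherwise. After transferring all mass at $1$ to $\alpha$, every $\sigma_i$ is a nonzero measure on $[r_i,1)$.

The function $\Lambda(\sigma,\cdot)$ has positive second derivative and tends to infinity at both ends. Fix $\gamma$ to be its minimizer, and put $c=\theta(1)$. The stationarity condition in $\gamma$ is
$$\alpha(c-1)=\sum_i\int(1-\theta)\psi\,d\sigma_i.\tag{16}$$
We will vary $\sigma$ within the admissible set, either along a line segment or by moving atoms in $(0,1)$. By the implicit function theorem, the first derivative of $\min_\gamma\Lambda$ along such a variation may be computed with $\gamma$ fixed. Since $\int\psi\,d\sigma=1+\int\chi\,d\sigma$, no such variation can increase $\int\chi\,d\sigma$ to first order.

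*Step 1: there is mass at $1$.* We may always remove mass from $\sigma_i$ and increase $\alpha$ accordingly. Hence $\chi\ge0$ almost everywhere for each $\sigma_i$. By (14), $\psi(u)/u$ is strictly decreasing where $\theta<1$ and strictly increasing where $\theta>1$, and it equals $1$ at $u=1$. So $\chi(u)<0$ whenever $u<1$ and $\theta(u)\ge1$. The right side of (16) is therefore positive, which gives $\alpha>0$ and $c>1$.

It follows that $\chi$ has exactly one zero $\zeta$ in $(0,1)$. It is positive on $[0,\zeta)$ and negative on $(\zeta,1)$. Also $\chi'(\zeta)=\theta(\zeta)-1<0$. Since $\chi'$ first decreases and then increases, $\chi$ is strictly decreasing on $[t^*,\zeta]$. The equation $\psi(\zeta)=\zeta$ reads $c-\theta(\zeta)=\beta\log(1/\zeta)$. Hence
$$c-1<\beta\log\frac1\zeta\le\beta\,\frac{1-\zeta}{\zeta}.\tag{17}$$

*Step 2: each $\sigma_i$ is an atom.* Since $\alpha>0$, any small change of $\sigma_i$ can be compensated by a change of $\alpha$. Thus $\sigma_i$ maximizes $\int\chi\,d\sigma_i$ among measures on $[r_i,1]$ of mass at most one. It is nonzero and carried by $[r_i,\zeta]$. Therefore
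$$\sigma_i=w_i\langle u_i\rangle,\qquad u_i=\max\{r_i,t^*\}\in(0,\zeta],$$
and $w_i=1$ unless $u_i=\zeta$.

We have $\sum_iu_i\ge1$ and $\sum_iw_iu_i=1-\alpha<1$, so some $w_i$ is less than one. By our supposition, $\sum_i(1-w_i)<1$. We can therefore redistribute the mass at $\zeta$ and relabel, without changing $\sigma$, so that
$$w_1=\dots=w_n=1,\qquad w_N=w\in(0,1),\qquad u_N=\zeta.$$
In particular,
$$\alpha\le1-\sum_{i\le n}u_i\le\zeta.\tag{18}$$

*Step 3: moving the atoms.* For $i\le n$, replace $(u_i,u_N)$ by $(u_i+\epsilon,u_N-\epsilon)$ and adjust $\alpha$. This is admissible for small $\epsilon$ of either sign, because the locations still sum to at least one and $r$ may be taken proportional to them. Hence
$$\chi'(u_i)=w\chi'(\zeta)>\chi'(\zeta).$$
So $\chi$ is not convex on $[u_i,\zeta]$, and (14) gives $1-\theta(u_i)>\beta$. Using $\psi(u_i)\ge u_i$ in (16), together with (18), we obtain
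$$\zeta(c-1)\ge\alpha(c-1)\ge\beta\sum_{i\le n}u_i\ge\beta(1-\zeta).$$
This contradicts (17). ∎

### C. Proof of Theorem 4

Let $\Phi(\xi)=\xi-V_N(1-e^{-\xi/V_N})$. For $q\le p$, the inequality $\eta(1-p+q)\le p-q$ gives
$$\Gamma_N(p,q)\le\xi:=\int_q^p\log\frac nx\,dx.$$
Fix $p\in(0,1)$, and regard $D=D_2(q\|p)$ as a function of $\xi$. Then $D(0)=D'(0)=0$, and
$$D'=\frac{\log\frac{p(1-q)}{q(1-p)}}{\log(n/q)}\ge0,\qquad D''=\frac{1-(1-q)D'}{q(1-q)\log^2(n/q)}.$$
Thus $D''\ge(1-D')/V_N$ wherever $D'\le1$. Integration gives $D'\ge1-e^{-\xi/V_N}$, and then $D\ge\Phi(\xi)$. The case $q=0$ follows by continuity, and the cases $p\in\{0,1\}$ are trivial. Since $\Phi$ is increasing, Part a) follows.

The same inequality gives
$$g_N(\lambda)\le\sup_{\xi\ge0}\{\xi-\lambda^{-1}\Phi(\xi)\}=V_N\Big\{1+\frac{1-\lambda}{\lambda}\log(1-\lambda)\Big\},$$
which is the series in Part b). For the matching lower bound, let $p$ attain $V_N$ and put $q=p-\lambda p(1-p)\log(n/p)$. Then
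$$\Gamma_N(p,q)=\lambda V_N+O(\lambda^2),\qquad D_2(q\|p)=\tfrac12\lambda^2V_N+O(\lambda^3).$$
This proves Part b).

For Part c), apply (11) with $\lambda<1$ and $Q\propto Pu_P^\lambda$. Since $F_s(Q)\le{\rm E}_Q[-\log u_P(X)]$, we get
$$g_N(\lambda)\ge{\rm E}_P[-\log u_P(X)]+\lambda^{-1}\log{\rm E}_P[u_P(X)^\lambda]=\tfrac\lambda2{\rm Var}_P[\log u_P(X)]+O(\lambda^2).$$
By Part b), the variance is at most $V_N$.

For sharpness, let $p$ attain $V_N$, and take $0<v<p$ and $s=1$. Use $P=P_p$ on $\{0,1,\dots,n\}$ and $\mathcal Y=\{*,1,\dots,n\}$. Put $d(0,*)=0$, $d(x,*)=\log(n/v)$ for $x\ge1$, and $d(x,y)=L\cdot\mathbf 1\{x\ne y\}$ for $y\ne*$.

For $L=\infty$, let $r(*)=(1-p)/(1-v)$ and let $r$ be uniform on the remaining letters. Then $u(0)=r(*)$ and $u(x)=p/n$ for $x\ge1$. The vector $P/u$ satisfies (5) with equality, so $r$ is optimal. It is the unique minimizer, because the matrix $e^{-d(x,y)}$ is nonsingular. Its test channel has positive rate and distortion, and
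$${\rm Var}_P[\log u(X)]=p(1-p)\log^2\frac{n(1-p)}{p(1-v)}.$$
By uniqueness, the minimizers for finite $L$ converge to $r$. Letting $L\to\infty$ and then $v\uparrow p$ gives $V_N$. ∎

### D. Proof of Theorem 5

For distributions $Q$ and $Q'$, put $W_\tau=(1-\tau)Q+\tau Q'$. The function $\tau\mapsto F_s(W_\tau)$ is concave and continuous. Its derivative is almost everywhere $\sum_x(Q(x)-Q'(x))\log u_{W_\tau}(x)$. By Theorem 4 c) and the Cauchy–Schwarz inequality, the square of this derivative is at most
$$V_N\sum_x\frac{(Q'(x)-Q(x))^2}{W_\tau(x)}.$$
The integral of the last sum over $[0,1]$ is $D(Q\|Q')+D(Q'\|Q)$. Lemma 1 therefore gives
$$\{R(\Delta|Q)-R(\Delta|Q')\}^2\le V_N\{D(Q\|Q')+D(Q'\|Q)\}.\tag{19}$$

As observed in [3, Appendix A], $I(X;Y)+D(q_X\|P)$ is convex in the joint distribution $q_{XY}$. Hence $R(\Delta|Q)+D(Q\|P)$ is convex in $Q$. Thus
$$f_\lambda(Q):=\lambda R(\Delta|Q)+D(Q\|P)$$
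is the sum of a convex function and $(1-\lambda)D(Q\|P)$. Its minimizer is unique, and for $Q^\epsilon=(1-\epsilon)Q_\lambda+\epsilon Q$,
$$f_\lambda(Q_\lambda)\le f_\lambda(Q^\epsilon)\le(1-\epsilon)f_\lambda(Q_\lambda)+\epsilon f_\lambda(Q)-\epsilon(1-\lambda)D(Q\|Q^\epsilon).$$
Letting $\epsilon\to0$ gives $f_\lambda(Q)\ge f_\lambda(Q_\lambda)+(1-\lambda)D(Q\|Q_\lambda)$.

For $\lambda<\lambda'$, add this inequality at $(\lambda,Q_{\lambda'})$ and at $(\lambda',Q_\lambda)$, and use (19). We obtain
$$(\lambda'-\lambda)(R_\lambda-R_{\lambda'})\ge(1-\lambda')(R_\lambda-R_{\lambda'})^2/V_N.$$
So $0\le R_\lambda-R_{\lambda'}\le V_N(\lambda'-\lambda)/(1-\lambda')$. Summing over fine partitions of $[\lambda,\lambda']$ gives (13).

For $0<\lambda<1$, the objective in (3) is at least $f_\lambda(Q_\lambda)-\lambda R$. Equality requires $Q=Q_\lambda$ and $R=R(\Delta|Q)$, which identifies the point of contact.

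Finally, $f_\lambda(Q_\lambda)$ is concave in $\lambda$ with supergradient $R_\lambda$. Thus $\lambda R_{\rm cut}^{(\lambda)}(\Delta|P)=\int_0^\lambda R_\tau\,d\tau$. If (13) held throughout $\mathcal C_N$ with a constant $V$, we would have $g_N(\lambda)\le\lambda V/2+O(\lambda^2)$. Theorem 4 b) then forces $V\ge V_N$. ∎

### E. Proof of Theorem 6

Let $\tilde G(R_0)=0$. Fix a small $\kappa>0$ and a large integer $J\ge e^{R_0}$, and put $K=\kappa\log J$. Let $\mathcal X=\{0,1,\dots,J\}$, with $P(0)=e^{-K}$ and the other letters equiprobable. Let $\mathcal Y$ consist of the nonempty subsets $A$ of $\{1,\dots,J\}$. Put $\rho(A)=\log(J/|A|)$, $\Delta=K$, and
$$d(x,A)=\begin{cases}0,&x=0,\\ \tilde G(\rho(A))+K-\kappa\rho(A),&x\in A,\\ L,&\text{otherwise.}\end{cases}$$
Singletons show that (2) holds.

By (3), $G$ is the minimum of $|I(X;Y)-R|^++D(q_X\|P)$ over joint distributions with ${\rm E}[d(X,Y)]\le K$. Compactness shows that $G$ converges to its value at $L=\infty$ as $L\to\infty$. The convergence is uniform in $R$, since these functions are 1-Lipschitz and vanish for $R\ge\log(J+1)$. We may therefore take $L=\infty$. By monotonicity, it suffices to treat $R\le R_0$. Below, $o(1)$ refers to $J\to\infty$ and is uniform in such $R$.

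For the upper bound, put $j=\lceil Je^{-R}\rceil$, $\rho=\log(J/j)$ and $\pi=\tilde G(\rho)/K$. Let $X=0$ with probability $\pi$, and let $X$ be uniform on the other letters otherwise. Choose $Y$ uniformly among the $j$-subsets containing $X$, or among all $j$-subsets if $X=0$. Then $I(X;Y)=(1-\pi)\rho\le R$, and the distortion is at most $(1-\pi)(1+\pi)K\le K$. Hence
$$G(R,\Delta|P)\le D_2(\pi\|e^{-K})\le\tilde G(R)+o(1).$$

For the lower bound, take a feasible joint distribution whose objective $U$ is at most $\tilde G(0)$. Put $\pi=q_X(0)$ and $\rho={\rm E}[\rho(Y)\mathbf 1\{X\ne0\}]$. Given $X\ne0$, let $I'$ be the mutual information, and let $D'$ be the divergence of $X$ from the uniform distribution. Then $I(X;Y)\ge(1-\pi)I'$ and $D(q_X\|P)\ge\pi K-h(\pi)+(1-\pi)D'$. Since $X\in Y$ when $X\ne0$, we also have $(1-\pi)(I'+D')\ge\rho$. Therefore
$$U\ge\pi K-h(\pi)+|\rho-R|^+.\tag{20}$$
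In particular, $\pi=o(1)$ and $\rho\le R_0+\tilde G(0)+\log2$.

The distortion constraint and the convexity of $\tilde G$ give
$$\pi K\ge{\rm E}[\tilde G(\rho(Y))\mathbf 1\{X\ne0\}]-\kappa\rho\ge\tilde G(\rho)-\pi\tilde G(0)-\kappa\rho.$$
Substitute this into (20), and use $\tilde G(\rho)+|\rho-R|^+\ge\tilde G(R)$. We obtain
$$U\ge\tilde G(R)-\kappa\{R_0+\tilde G(0)+\log2\}-o(1).$$
The same bound is trivial when $U>\tilde G(0)$. Choosing first $\kappa$, then $J$, and then $L$ proves the theorem. ∎
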